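# When Is White Gaussian Signalling the Most Covert? Power Allocation under Total Variation Distance over AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which real zero-mean Gaussian signal of a given power is hardest to detect in additive white Gaussian noise (AWGN). Covertness is measured by total variation distance (TVD), and the adversary knows the covariance but not the codebook. White signals minimize K-L distance at every power, but they do not always minimize TVD. For every blocklength $n\ge2$ there is a single threshold power. Below it the white signal is the unique minimizer. Above it every minimizer is a white floor plus one spike, and for $n\ge3$ the spike appears with a jump. In every dimension, TVD is Schur-convex in the power allocation wherever it is at most $\delta^*=0.1785\ldots$, and this constant is best possible. As $n\to\infty$, the threshold snr is asymptotic to $2\sqrt{(\ln n)/n}$, and the share of the power in the spike at the threshold tends to $\sqrt3/2$. We also find the sharp bounds on TVD for these signals at a given K-L distance $D=D(\mathbb P_1\|\mathbb P_0)$, which improve Pinsker's bound $\sqrt{D/2}$ to $\sqrt{D/\pi}$.

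**Index Terms.** Covert communication, finite blocklength, total variation distance, power allocation, majorization.

## I. Introduction

In covert communication, a transmitter must reach a receiver without letting an adversary learn that a transmission takes place. Over AWGN and discrete memoryless channels the throughput obeys the square root law: on the order of $\sqrt n$ bits can be sent in $n$ channel uses [2]–[4]. The smallest sum of the adversary's two error probabilities equals one minus the TVD between his observations with and without transmission. Throughput asymptotics under a TVD constraint are given in [5], [6] for discrete channels and in [7] for MIMO channels.

At finite blocklength, Yu, Wei and Luo [1] express the TVD of a white Gaussian signal through incomplete gamma functions. They derive necessary and sufficient conditions on its power, and study the convergence of TVD when the snr is $n^{-\tau}$. They motivate the white signal by its optimality for mutual information and K-L distance. This leaves a question about their own metric: *among Gaussian signals of the same power, does the white one have the smallest TVD?*

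Known estimates do not decide this. Closed-form bounds on TVD between Gaussian laws lose constant factors [8], and the algorithms of [9] evaluate it for one given pair. The looseness of Pinsker's inequality for Gaussian signalling is noted in [1], [10].

The closest results concern the extrema of $\Pr[\sum a_iZ_i^2\le u]$ at a fixed threshold $u$. They are due to Okamoto [11], Bock, Diaconis, Huffer and Perlman [12], and Székely and Bakirov [13]; see also [14]. From [12]–[14] we borrow the device of differentiating by adding exponential variables and then using unimodality. TVD is a difference of two such probabilities, and its threshold moves with the weights.

To our knowledge the question has not been treated before. Our contributions, all for real zero-mean Gaussian signals, are as follows.

- Wherever TVD is at most $\delta^*=0.1785\ldots$, making the power allocation more even lowers it. The constant is sharp for every $n\ge2$ (Theorem 2).
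- For every $n\ge2$, the minimizer is white below one threshold power and has exactly one spike above it (Theorem 3). This determines when the formula of [1] gives the largest covert power among these signals.
- We find the asymptotics of the threshold and of the spike. For snr $n^{-\tau}$ with $0<\tau<1/2$, the least TVD approaches $1$ only polynomially (Theorem 4).
- At a given K-L distance $D(\mathbb P_1\|\mathbb P_0)$, the white signal is the *easiest* to detect and a rank-one signal is the hardest (Theorem 1).

Section II describes the model. Section III derives the gradient of TVD and the divergence inequalities. Section IV treats the power constraint. Section V gives numerical values, and Section VI concludes. The two longer proofs are in the appendices.

## II. The Channel Model and the Signalling Scheme

Alice's input is $X^n\sim\mathcal N(0,K)$. Bob and Willie observe it in white Gaussian noise of variances $\sigma_b^2$ and $\sigma_w^2$. As in [1, Sec. IV], Willie knows the input distribution but not the codebook. He therefore tests
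$$\mathbb P_0=\mathcal N(0,\sigma_w^2I_n)\quad\text{against}\quad\mathbb P_1=\mathcal N(0,\sigma_w^2I_n+K).$$

The *allocation* $\boldsymbol\theta$ is the vector of eigenvalues $\theta_1\ge\dots\ge\theta_n\ge0$ of $K/\sigma_w^2$. Its mean is the *snr*, and it is *white* if its entries are equal. Logarithms are natural. Put $\lambda_i=\ln(1+\theta_i)$ and $\Lambda=\sum_i\lambda_i$.

Under $\mathbb P_1$, the log-likelihood ratio is distributed as
$$L=\tfrac12\sum_i\theta_iZ_i^2-\tfrac12\Lambda,$$
with $Z_i$ independent standard normal. The TVD is the symmetric function
$$V(\boldsymbol\theta)=\mathbb E(1-e^{-L})_+=\Pr\Big[\sum_i\frac{\theta_iZ_i^2}{1+\theta_i}<\Lambda\Big]-\Pr\Big[\sum_i\theta_iZ_i^2<\Lambda\Big].\tag{1}$$
For the white allocation with snr $\theta$ and $\lambda=\ln(1+\theta)$, it equals [1, Thm. 4]
$$v_n(\theta)=\frac1{\Gamma(n/2)}\Big[\gamma\Big(\frac n2,\frac{n(1+\theta)\lambda}{2\theta}\Big)-\gamma\Big(\frac n2,\frac{n\lambda}{2\theta}\Big)\Big].\tag{2}$$
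We write $V_n^{\min}(\theta)$ for the minimum of $V$ over allocations with snr $\theta$.

The K-L distance and Bob's mutual information are
$$D=D(\mathbb P_1\|\mathbb P_0)=\sum_id(\theta_i),\qquad I=\tfrac12\sum_i\ln(1+r\theta_i),$$
where $d(x)=\frac12(x-\ln(1+x))$ and $r=\sigma_w^2/\sigma_b^2$.

## III. TVD and Divergence Inequalities

### A. Previous Results

**Fact 1** (Yamazato [15]). Self-decomposable laws are unimodal. In particular, a positive linear combination of independent gamma variables is unimodal.

**Fact 2** (Prékopa [16]). Marginals of log-concave functions are log-concave. Hence so are convolutions of log-concave densities.

**Fact 3** ([17, Ch. 2]). A vector $\boldsymbol\theta'$ is majorized by $\boldsymbol\theta$, written $\boldsymbol\theta'\prec\boldsymbol\theta$, if and only if, up to order, it is obtained from $\boldsymbol\theta$ by finitely many transfers. A transfer moves two entries toward each other and keeps their sum.

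### B. Analytic Formula for the Gradient of TVD

Fix $\boldsymbol\theta\neq0$. Let $\xi,\xi_1,\xi_2,\dots$ be standard exponential variables, independent of each other and of $L$. For a list $\mathbf x=(x_1,\dots,x_k)$ of nonnegative numbers, let $f_{\mathbf x}$ be the density of $L+\sum_jx_j\xi_j$. Let $f$ be the density of $L$.

A weighted sum of independent gamma variables of total shape $\alpha$ has density
$$\frac{u^{\alpha-1}}{\Gamma(\alpha)}\,\mathbb E\big[\Theta^{-\alpha}e^{-u/\Theta}\big],\qquad u>0,$$
where $\Theta$ is a Dirichlet average of the weights. Thus $f_{\mathbf x}(\ell)$ is positive and jointly smooth in $(\ell,\mathbf x,\boldsymbol\theta)$ for $\ell>-\Lambda/2$, also where some weights vanish. Likewise $V$ is smooth away from the origin.

Convolution with an exponential density gives
$$f_{\mathbf x}=f_{\mathbf x,y}+yf'_{\mathbf x,y}.\tag{3}$$
Define
$$g(x)=f_x(0),\qquad\psi(x)=\frac{xg(x)}{2(1+x)}.$$
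Both functions depend on $\boldsymbol\theta$. For $x>0$,
$$xg(x)=\int_0^\infty e^{-s/x}f(-s)\,ds.\tag{4}$$
Expressing $g(x)$ and $g(y)$ through $f_{x,y}$ by (3), we obtain
$$g(x)-g(y)=-(x-y)f'_{x,y}(0),\tag{5}$$
$$\psi(x)-\psi(y)=(x-y)\,\frac{f_{x,y}(0)-xyf'_{x,y}(0)}{2(1+x)(1+y)}.\tag{6}$$

**Lemma 1.** *We have $\partial V/\partial\theta_i=\psi(\theta_i)$. Moreover, for every list $\mathbf x$, possibly empty,*
$$\sum_i\theta_if_{\mathbf x,\theta_i}(0)+2\sum_jx_jf_{\mathbf x,x_j}(0)=\Lambda f_{\mathbf x}(0).\tag{7}$$

*Proof.* A gamma variable $G$ of shape $\alpha$ satisfies $\mathbb E[Gh(G)]=\alpha\mathbb Eh(G+\xi)$. Apply this to each summand of $U=\frac12\sum\theta_iZ_i^2+\sum x_j\xi_j$ in $\mathbb E[Uh(U)]$, and compare densities at $\Lambda/2$. This gives (7).

For $h(\ell)=(1-e^{-\ell})_+$, the same rule gives
$$\frac{\partial V}{\partial\theta_i}=\frac12\mathbb E\Big[h'(L+\theta_i\xi)-\frac{h'(L)}{1+\theta_i}\Big].$$
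The quantity $(1+\theta_i)\mathbb Eh'(\ell+\theta_i\xi)$ equals $e^{-\ell}$ for $\ell>0$ and $e^{\ell/\theta_i}$ for $\ell<0$. Now use (4). The case $\theta_i=0$ follows by continuity. ∎

**Lemma 2.**

*(a) If $0\le x<y<z$, then $g(y)>\min\{g(x),g(z)\}$.*

*(b) If $0\le x<\theta_1$, then $g(x)>g(\theta_1)$.*

*(c) There is $x^\circ>0$ such that $\psi'>0$ on $(0,x^\circ)$, $\psi'<0$ on $(x^\circ,\infty)$, and $\psi''(x^\circ)<0$.*

*Proof.* Let $c>0$ and $c'\ge0$. Let $\mu$ be the signed measure on $[0,\infty)$ with density $f(-s)-c$ and an atom $-c'$ at $0$. By Fact 1, $\mu$ is nonnegative on a bounded, possibly empty, interval $(s_1,s_2)$ and nonpositive elsewhere. Its Laplace transform $\phi$ therefore satisfies
$$\Big(\frac d{du}+s_1\Big)\Big(\frac d{du}+s_2\Big)\phi(u)=\int(s-s_1)(s-s_2)e^{-us}\mu(ds)<0.$$
By Rolle's theorem, $\phi$ has at most two positive zeros, counted with multiplicity.

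By (4), $\phi(1/x)$ equals $x(g(x)-c)$ when $c'=0$, and $(1+x)(2\psi(x)-c)$ when $c'=c$. So each of $g$ and $\psi$ takes any positive value at most twice on $(0,\infty)$, counted with multiplicity. Both are positive there and tend to $0$ at infinity.

The value at a local minimum of $g$ would be taken twice at that point and once more to its right. Hence $g$ has no local minimum in $(0,\infty)$, which proves (a). Since also $\psi(0)=0$, every critical point of $\psi$ is its unique, nondegenerate maximum. This proves (c).

For the empty list, (7) reads
$$\sum_i\theta_ig(\theta_i)=\Lambda g(0).\tag{8}$$
If $g(\theta_1)\ge g(0)$, then by (a) the left side is at least $g(0)\sum\theta_i>\Lambda g(0)$. So $g(\theta_1)<g(0)$, and (b) follows from (a). ∎

### C. TVD at a Given Divergence

**Theorem 1.** *Let $\boldsymbol\theta\ne0$.*

*(a) $V$ is strictly increasing in each $\theta_i$ and strictly Schur-convex in $(\lambda_1,\dots,\lambda_n)$.*

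*(b) If $\theta_1=\dots=\theta_k$, then $V(\boldsymbol\theta)\ge v_k(d^{-1}(D/k))$.*

*(c) For every $n$,*
$$v_1(d^{-1}(D))\le V(\boldsymbol\theta)\le v_n(d^{-1}(D/n))<\operatorname{erf}(\sqrt D/2)<\sqrt{D/\pi}.$$
*For fixed $D$, the quantity $v_n(d^{-1}(D/n))$ increases to $\operatorname{erf}(\sqrt D/2)$ as $n\to\infty$.*

*Proof.* (a) We have $\partial V/\partial\lambda_i=\theta_ig(\theta_i)/2$. By (4), $xg(x)$ is positive and strictly increasing for $x>0$.

(b) In the coordinates $d_i=d(\theta_i)$, Lemma 1 gives $\partial V/\partial d_i=g(\theta_i)$. By continuity this also holds, one-sidedly, at $d_i=0$. Shrink $d_{k+1},\dots,d_n$ linearly to zero, and share what is removed equally among the first $k$ coordinates. By Lemma 2(b), $V$ does not increase along this path.

(c) The first inequality is (b) with $k=1$. If $\theta_i<\theta_1$, moving a little of $d_1$ to $d_i$ increases $V$, again by Lemma 2(b). So the white allocation is the unique maximizer on the compact set $\sum d_i=D$. Appending a zero entry shows that the maximum strictly increases with $n$. For these white allocations the central limit theorem gives $L\Rightarrow\mathcal N(D,2D)$, so (1) tends to $\operatorname{erf}(\sqrt D/2)$. ∎

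**Remark.** For these signals, $D\le\pi\delta^2$ guarantees $V\le\delta$, whereas Pinsker's inequality requires $D\le2\delta^2$. No constant larger than $\pi$ works for all $n$ and $\delta$. Part (a) is a tool that we do not regard as new: the optimality of the white signal at fixed $\Lambda$ follows from Okamoto's inequality [11] applied to the energy detector.

## IV. Analysis of TVD under a Power Constraint

The total snr is $\sum\theta_i=\Lambda+2D$. The white signal is best at fixed $\Lambda$ and worst at fixed $D$, so at fixed power the two effects compete.

### A. Equalizing the Allocation

Let $\hat\lambda_n$ be the unique positive root of
$$n\lambda=2(n+2)(\cosh\lambda-1),\tag{9}$$
and put $\hat\theta_n=e^{\hat\lambda_n}-1$. For $n=2$ write $\lambda^*=0.4901\ldots$ and $\theta^*\approx0.6325$. By (2) and (9),
$$\delta^*:=v_2(\theta^*)=\theta^*e^{-2\theta^*}=0.1785\ldots$$

**Lemma 3.** *Let $\mathbf u$ have sum zero and be supported on coordinates where $\boldsymbol\theta$ has a common value $\theta>0$. Then*
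$$V(\boldsymbol\theta+t\mathbf u)=V(\boldsymbol\theta)+\frac{t^2}2\psi'(\theta)\sum_iu_i^2+\frac{t^3}6\psi''(\theta)\sum_iu_i^3+O(t^4).\tag{10}$$
*If $\boldsymbol\theta$ is white, $\psi'(\theta)$ has the sign of $\hat\theta_n-\theta$.*

*Proof.* Let $\psi_t$ be the function $\psi$ of the allocation $\boldsymbol\theta+t\mathbf u$. By symmetry, $\partial_t\psi_t=0$ at $t=0$. Expanding $\frac d{dt}V=\sum_iu_i\psi_t(\theta+tu_i)$ and using $\sum u_i=0$ gives (10).

For a white allocation, (7) with $\mathbf x=(\theta)$ gives $(n+2)\theta f_{\theta,\theta}(0)=n\lambda g(\theta)$. By (3) and (5), $(xg(x))'=f_{x,x}(0)$. Hence
$$\frac{\psi'(\theta)}{\psi(\theta)}=\frac{n\lambda}{(n+2)\theta^2}-\frac1{1+\theta}.$$
Finally, $\theta^2/(1+\theta)=2(\cosh\lambda-1)$, and $(\cosh\lambda-1)/\lambda$ is increasing. ∎

**Theorem 2.** *Let $n\ge2$ and $V(\boldsymbol\theta)\le\delta^*$. If $\boldsymbol\theta'\prec\boldsymbol\theta$ and $\boldsymbol\theta'$ is not a permutation of $\boldsymbol\theta$, then $V(\boldsymbol\theta')<V(\boldsymbol\theta)$. For every $n\ge2$, the statement is false if $\delta^*$ is replaced by a larger number.*

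The proof is in Appendix A.

### B. The Optimal Allocation

**Theorem 3.** *Let $n\ge2$, and consider the minimizers of $V$ among allocations with snr $\theta>0$.*

*(a) Every non-white minimizer has the form $(\theta_+,\theta_-,\dots,\theta_-)$ with $\theta_+>\theta_->0$ and $\psi(\theta_+)=\psi(\theta_-)$.*

*(b) There is $\theta_n^c\in(0,\hat\theta_n]$ such that the white allocation is the only minimizer for $\theta<\theta_n^c$, is a minimizer for $\theta=\theta_n^c$, and is not a minimizer for $\theta>\theta_n^c$.*

*(c) Put $\delta_n=v_n(\theta_n^c)$. Then $\theta_2^c=\theta^*$ and $\delta_2=\delta^*$. For $n\ge3$ we have $\theta_n^c<\hat\theta_n$ and $\delta_n>\delta^*$, and a non-white minimizer coexists with the white one at $\theta_n^c$.*

*Proof.* (a) A minimizer has no zero entry, because $\psi(0)=0<\psi(\theta_1)$. So all $\psi(\theta_i)$ are equal. By Lemma 2(c), a non-white minimizer has exactly two distinct entries, and $\psi'<0$ at the larger one. If the larger one occurred twice, splitting the two copies would lower $V$ by (10).

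(b) We compare a non-white allocation with a white one while all numbers $1+\theta_i$ are multiplied by $e^t$. This flow preserves equality of their snrs. By Lemma 1 and (8), the derivative of $V$ along it is $\dot V=\frac\Lambda2f(0)$.

Let $\nu$ be the standard Gaussian measure on $\mathbb R^n$. Let $A_0,A_1$ be the two events in (1), so that $V=\nu(A_0)-\nu(A_1)$. The log-likelihood ratio has density $f(\ell)$ under $\mathbb P_1$ and $e^{-\ell}f(\ell)$ under $\mathbb P_0$, and these agree at $0$. Therefore, for both $j=0$ and $j=1$,
$$\dot V=\frac d{dt}\nu(e^{t/2}A_j)\Big|_{t=0}=\frac12\int_{A_j}(n-\|z\|^2)\,\nu(dz)\le J(\nu(A_j)).\tag{11}$$
Here $J(\beta)=\frac12\int_0^\beta(n-q_n(s))\,ds$, and $q_n$ is the quantile function of $\chi_n^2$. The inequality holds because a centered ball maximizes the integral among sets of given measure. It is an equality exactly for white allocations. The function $J$ is concave.

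Suppose the two allocations have the same TVD $\delta$. For the white one, (11) gives $\dot V=J(\beta)=J(\beta+\delta)$ for some $\beta$. By concavity, $J\le J(\beta)$ outside $(\beta,\beta+\delta)$. For the non-white one, $\nu(A_0)$ and $\nu(A_1)$ differ by $\delta$, so one of them lies outside this interval. Its $\dot V$ is therefore strictly smaller.

Thus the non-white TVD minus the white TVD has negative derivative at each of its zeros. If it is nonpositive at some time, it is negative at all later times.

Let $\mathcal T$ be the set of $\theta$ for which some non-white allocation with snr $\theta$ has $V\le v_n(\theta)$. Put $\theta_n^c=\inf\mathcal T$. We have shown that the white allocation is not a minimizer above any point of $\mathcal T$. Lemma 3 gives $\theta_n^c\le\hat\theta_n$. Theorem 2 gives $\theta\notin\mathcal T$ whenever $v_n(\theta)\le\delta^*$, so $\delta_n\ge\delta^*$. The white allocation is a minimizer at $\theta_n^c$ by continuity.

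(c) For $n=2$ the two bounds just obtained coincide.

Let $n\ge3$. At the white allocation with snr $\hat\theta_n$ we have $\psi'(\hat\theta_n)=0$, so $\psi''(\hat\theta_n)<0$ by Lemma 2(c). The direction $\mathbf u=(n-1,-1,\dots,-1)$ has $\sum u_i^3>0$, and it lowers $V$ by (10). Hence $\theta_n^c<\hat\theta_n$.

By Lemma 3 and smoothness, $V$ is then strictly convex on each slice of constant snr in a small ball around $(\theta_n^c,\dots,\theta_n^c)$. This ball contains no non-white minimizer. A limit point of minimizers as $\theta\downarrow\theta_n^c$ is thus a non-white minimizer at $\theta_n^c$. Theorem 2 now forces $\delta_n>\delta^*$. ∎

**Corollary 1.** *Let $n\ge2$ and $0<\delta<1$, and consider zero-mean Gaussian signals under the constraint $V\le\delta$.*

*(a) The condition $\sum\theta_i\le nv_n^{-1}(\delta)$ is necessary for $V\le\delta$ if and only if $\delta\le\delta_n$.*

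*(b) If $\delta\le\delta^*$, the condition $\sum\theta_i\le v_1^{-1}(\delta)$ is sufficient, and no larger bound is.*

*(c) The white signal maximizes $I$ for every noise ratio $r>0$ if and only if $\delta\le\delta_n$. If $r\ge1$, it maximizes $I$ for every $\delta$.*

*Proof.* Part (a) follows from Theorem 3(b) and the strict monotonicity of $V$, by rescaling allocations. Part (b) follows from Theorem 2, since a rank-one allocation majorizes all others with the same sum.

For (c), if $\delta\le\delta_n$, combine (a) with Jensen's inequality. If $\delta>\delta_n$, use (a) and the limit $I/r\to\frac12\sum\theta_i$ as $r\to0$. If $r\ge1$, then $\ln(1+r(e^\lambda-1))$ is concave in $\lambda$. Equalizing the $\lambda_i$ then does not lower $I$, and by Theorem 1(a) it does not raise $V$. ∎

### C. Analysis of the Threshold and the Convergence Rate with Respect to $n$

**Theorem 4.** *(a) As $n\to\infty$,*
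$$\theta_n^c\sim2\sqrt{\frac{\ln n}n},\qquad1-\delta_n\sim\frac{\sqrt3-1}{\sqrt\pi}\Big(\frac{\ln n}n\Big)^{1/4}.$$

*(b) Let $\theta=\theta(n)\to0$ with $\theta\ge\theta_n^c$, and put $S=n\theta$. Suppose $S^2/(2n\ln S)\to b\in[4,\infty]$, and put $x_b=\sqrt{1-1/b}$. Then*
$$1-V_n^{\min}(\theta)\sim\sqrt{\frac{4\ln S}{\pi(1+x_b)S}},\tag{12}$$
*and the non-white minimizers satisfy $\theta_+/S\to x_b$.*

The proof is in Appendix B.

**Remarks.**

- At the threshold $b=4$, so the spike appears with a share $\sqrt3/2+o(1)$ of the power.
- For $\theta=Cn^{-\tau}$ with fixed $C>0$ and $\tau\ge1/2$, the white signal is exactly optimal for all large $n$.
- For $\theta=n^{-\tau}$ with $0<\tau<1/2$,
$$1-V_n^{\min}\sim\sqrt{\frac{2(1-\tau)\ln n}{\pi}}\;n^{-(1-\tau)/2}.$$
By contrast, (21) below gives $1-v_n=\exp(-(1+o(1))n^{1-2\tau}/16)$. The fast convergence described in [1, Prop. 1], where the constant is stated as $1/4$, is thus a property of the white signal and is not forced by the power.

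## V. Numerical Results

At $n=2$ and snr $2$, formula (2) gives $V(2,2)\approx0.385$ and $V(4,0)\approx0.370$. Here even leaving one channel use empty is more covert than using both equally.

The table evaluates (9) and (2). Its rows equal $\theta_n^c$ and $\delta_n$ for $n=2$, and bound them from above for larger $n$.

| $n$ | 2 | 4 | 6 | 10 |
|---|---|---|---|---|
| $\hat\theta_n$ | 0.632 | 0.904 | 1.051 | 1.206 |
| $v_n(\hat\theta_n)$ | 0.179 | 0.337 | 0.454 | 0.614 |

The levels $\delta=0.1$ and $\delta=0.01$ used in [1] lie below $\delta^*$. At these levels, inverting (2) gives the largest covert power among all zero-mean Gaussian signals, at every blocklength.

## VI. Conclusion

Among real zero-mean Gaussian signals of a given power, the white signal minimizes TVD up to a single threshold. Beyond it, the minimizers have one spike above a white floor. The largest covertness level at which the white signal is optimal for all blocklengths is $\delta^*=0.1785\ldots$ For $n\ge2$, Theorem 2 shows that the set of covariances with $V\le\delta$ is not convex for $\delta$ slightly above $\delta^*$. Whether it is convex for all $\delta\le\delta^*$ is left open.

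## Appendix A: Proof of Theorem 2

For an allocation with $\theta_2>0$, put
$$p=\theta_1\theta_2,\quad F=f_{\theta_1,\theta_2}(0),\quad\eta=\frac{f'_{\theta_1,\theta_2}(0)}F,\quad y_1=\frac p{1+\theta_2},\quad y_2=\frac p{1+\theta_1}.$$
By (6), the difference quotient of $\psi$ at $\theta_1,\theta_2$ has the sign of $1-p\eta$. When $\theta_1=\theta_2$, this quotient means $\psi'(\theta_1)$.

**Lemma 4.** *For $x,y\in[0,\theta_1]$,*
$$f_{\theta_1,\theta_1}(0)f_{x,y}(0)\le f_{\theta_1,x}(0)f_{\theta_1,y}(0).\tag{13}$$
*If $p\eta\ge1$, then*
$$\Lambda\le3(y_1+y_2)+\sum_{i\ge3}\frac{\theta_i}{1+\theta_i/p}.\tag{14}$$

*Proof.* The density $f_{\theta_1}(\ell)$ is a constant multiple of
$$e^{-\ell/\theta_1}\int\mathbf 1\Big\{\sum_i\theta_iz_i^2\le2\ell+\Lambda\Big\}\exp\Big(-\frac12\sum_i\Big(1-\frac{\theta_i}{\theta_1}\Big)z_i^2\Big)dz.$$
The integrand is log-concave in $(\ell,z)$. By Fact 2, $f_{\mathbf x}$ is log-concave whenever the list $\mathbf x$ contains $\theta_1$.

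Let $h=f_{\theta_1,\theta_1,x,y}$, and express the four factors of (13) through $h$ by (3). The left side minus the right side becomes
$$(\theta_1-x)(\theta_1-y)\big(h(0)h''(0)-h'(0)^2\big)\le0.$$

Log-concavity also gives $f_{\theta_1,\theta_2}(-s)\le Fe^{-\eta s}$. If $p\eta\ge1$, it follows that $f_{\theta_1,\theta_2,x}(0)\le F/(1+x/p)$. Insert this in (7) with $\mathbf x=(\theta_1,\theta_2)$ to get (14). ∎

**Proposition 1.** *If $\theta_2>0$ and $V(\boldsymbol\theta)\le\delta^*$, then $p\eta<1$, unless $\boldsymbol\theta=(\theta^*,\theta^*,0,\dots,0)$.*

*Proof.* Write $\lambda_1=\kappa+\omega$ and $\lambda_2=\kappa-\omega$. Put $c=\cosh\kappa-1$ and $D'=\sum_{i\ge3}d(\theta_i)$.

*Step 1: an upper bound on $D'$.* Replace $\lambda_1$ and $\lambda_2$ by $\kappa$. By Theorem 1(a) this does not raise $V$. Then apply Theorem 1(b) with $k=2$. Since $V(\boldsymbol\theta)\le v_2(\theta^*)$, we get
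$$e^\kappa-\kappa+D'\le e^{\lambda^*}-\lambda^*.\tag{15}$$
Thus $\kappa\le\lambda^*<1/2$, and so $c\le0.52\kappa^2\le0.13$.

If $\kappa=\lambda^*$, then $D'=0$, and $\omega=0$ by the strictness in Theorem 1(a). In that case $\boldsymbol\theta$ is the exceptional allocation.

We have $p=2e^\kappa(\cosh\kappa-\cosh\omega)<2$, and
$$y_1=2e^{\omega}(\cosh\kappa-\cosh\omega),\qquad y_2=2e^{-\omega}(\cosh\kappa-\cosh\omega).$$
The function $t(\cosh\kappa-t)$ decreases for $t\ge1$. Therefore
$$y_1+y_2\le4c.\tag{16}$$

*Step 2: reduction to $p\eta=1$.* Suppose $p\eta\ge1$. Since $\theta_i/(1+\theta_i/2)\le\lambda_i$, inequalities (14) and (16) give $2\kappa\le12c\le6.24\kappa^2$. Hence $\kappa>0.3$.

In particular, $p\eta<1$ at the allocation $t\boldsymbol\theta$ for small $t>0$. By continuity, $p\eta=1$ at $t\boldsymbol\theta$ for some $t\in(0,1]$. If that allocation is the exceptional one, its TVD is $\delta^*$, which forces $t=1$. It therefore suffices to assume $p\eta=1$ and prove $\kappa=\lambda^*$.

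*Step 3: a lower bound on $D'$.* We claim that
$$\kappa-D'\le4c.\tag{17}$$
By (3) and $p\eta=1$,
$$g(\theta_j)=F(1+\theta_j)/\theta_j,\qquad j=1,2.\tag{18}$$
Thus $y_1=\theta_1F/g(\theta_2)$ and $y_2=\theta_2F/g(\theta_1)$. Put $z_j=\theta_jf_{\theta_j,\theta_j}(0)/g(\theta_j)$. Taking $(x,y)=(\theta_2,\theta_2)$ and $(x,y)=(\theta_2,0)$ in (13) gives
$$z_1z_2\le y_1y_2,\qquad z_1\le y_1.\tag{19}$$

Suppose $j\in\{1,2\}$ satisfies $g(\theta_j)\le g(0)$. By Lemma 2(a), $g\ge g(\theta_j)$ on $[0,\theta_j]$. By (5) and continuity, $f'_{\theta_j,x}(0)\ge0$ for $x$ in this interval. Then (3) gives $f_{\theta_j,x}(0)\le g(\theta_j)$. Use this for the terms $i\ge3$ of (7) with $\mathbf x=(\theta_j)$, and divide by $g(\theta_j)$:
$$3z_j+y_{3-j}\ge\Lambda-\sum_{i\ge3}\theta_i=2(\kappa-D').\tag{20}$$
By Lemma 2(b), (20) always holds for $j=1$.

*Case 1: $g(\theta_2)\le g(0)$.* Then (20) holds for both $j$. If both left sides exceeded $2(y_1+y_2)$, we would have
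$$9z_1z_2>(2y_1+y_2)(y_1+2y_2)\ge9y_1y_2,$$
contrary to (19). So $\kappa-D'\le y_1+y_2$, and (16) gives (17).

*Case 2: $g(\theta_2)>g(0)$.* By Lemma 2(a), $g(\theta_i)\ge g(0)$ for $i\ge3$. Equations (18) and (8) give
$$2Fe^\kappa\le F(2+\theta_1+\theta_2)=\theta_1g(\theta_1)+\theta_2g(\theta_2)\le2\kappa g(0)<2\kappa g(\theta_2).$$
Since $F/g(\theta_2)=1-e^{\omega-\kappa}$, the number $R=e^\omega$ satisfies
$$R>e^\kappa-\kappa\ge1+c+\kappa^3/6.$$
Using $c\le0.52\kappa^2$ and $\kappa<1/2$, we find
$$R(1-c)\ge1-0.2704\kappa^4+0.145\kappa^3\ge1.$$
That is, $c\le(R-1)/R$. Consequently
$$\frac{3y_1+y_2}2-4c=\frac{R-1}R\Big[(3R-1)c-\frac{(R-1)(3R^2+1)}{2R}\Big]\le-\frac{3(R-1)^4}{2R^2}\le0.$$
Together with $z_1\le y_1$ and (20) for $j=1$, this gives (17).

*Step 4: comparison of the bounds.* Add (15) and (17), and use $\lambda^*=4(\cosh\lambda^*-1)$. The result is $e^\kappa+2e^{-\kappa}\ge e^{\lambda^*}+2e^{-\lambda^*}$, or equivalently
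$$(e^{\lambda^*}-e^\kappa)(1-2e^{-\kappa-\lambda^*})\le0.$$
The second factor is positive because $\kappa+\lambda^*>0.79>\ln2$. Hence $\kappa=\lambda^*$. ∎

*Proof of Theorem 2.* Let $0<V(\boldsymbol\theta)\le\delta^*$. We first show that $\theta_i>\theta_j$ implies $\psi(\theta_i)>\psi(\theta_j)$.

If $\theta_2=0$ or $\boldsymbol\theta$ is the exceptional allocation, this follows from $\psi(0)=0$. Otherwise Proposition 1 shows that the difference quotient of $\psi$ at $\theta_1,\theta_2$ is positive. By Lemma 2(c), $\theta_2<x^\circ$, so $\psi$ is strictly increasing on $[0,\theta_2]$. The implication follows.

Thus $V$ has negative derivative along a transfer at every point where $V\le\delta^*$ and the two entries differ. A transfer that starts in $\{V\le\delta^*\}$ therefore stays there and strictly lowers $V$. Fact 3 gives the first assertion.

Given $\delta>\delta^*$, choose $\theta>\theta^*$ with $v_2(\theta)<\delta$. By Lemma 3 with $n=2$, for small $t>0$ the allocation $(\theta+t,\theta-t,0,\dots,0)$ has smaller TVD than $(\theta,\theta,0,\dots,0)$, which it majorizes. This proves sharpness. ∎

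## Appendix B: Proof of Theorem 4

*Step 1: the white signal.* Let $p_0,p_1$ be Willie's two densities, and let
$$\rho=\int\sqrt{p_0p_1}=\prod_i\cosh(\lambda_i/2)^{-1/2}.$$
Then $1-V=\rho\,\tilde{\mathbb E}e^{-|\ln(p_1/p_0)|/2}\le\rho$, where $\tilde{\mathbb E}$ refers to the density $\sqrt{p_0p_1}/\rho$.

For a white allocation, $\ln(p_1/p_0)$ is distributed under this density as $\sum_i(\tanh(\lambda/2)Z_i^2-\lambda/2)$. As $\theta\to0$, its mean absolute value is $O(n\theta^3+\sqrt n\,\theta)$. Jensen's inequality then gives
$$-\ln(1-v_n(\theta))\sim n\theta^2/16\qquad\text{if }\theta\to0,\ n\theta^2\to\infty.\tag{21}$$

In Steps 2 and 3, assume that $\theta\to0$, $S=n\theta\to\infty$ and $b_n:=S^2/(2n\ln S)\to b\in[3,\infty]$. For $x\in[1/n,1]$, let $W(x)$ be the value of $1-V$ at the allocation with $\theta_+=xS$ and $\theta_-=(1-x)S/(n-1)$. Put $w=\sqrt{2\ln S/(\pi S)}$.

*Step 2: large spikes.* All estimates in this step are uniform in $x\in[0.1,1]$. Write $2L=\theta_+Z_1^2-T$, where $T$ is independent of $Z_1$. Put
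$$\lambda_+=\ln(1+\theta_+)=\ln S+O(1),\qquad D_-=(n-1)d(\theta_-).$$
Then $T$ has mean $m=\lambda_+-2D_-$. Its variance is $2(n-1)\theta_-^2$, which is at most $16D_-$ for large $n$. By (1),
$$W(x)=\frac1{\sqrt{2\pi\theta_+}}\,\mathbb E\int e^{-y^2/(2\theta_+)}\min\{1,e^{(T-y^2)/2}\}\,dy.$$

Split the integral at $|y|=\sqrt{T_+}$. It is at most $2\sqrt{T_+}+\sqrt{2\pi}$. Since $1-e^{-s}\le\sqrt s$, it is at least
$$2\sqrt{T_+}\,e^{-T_+/(2\theta_+)}\ge2\sqrt{T_+}-T_+\sqrt{2/\theta_+}.$$

Moreover, $\mathbb E|T_+-m_+|=O(\sqrt{\ln S})$. If $D_-\le\lambda_+$, this follows from the variance bound. Otherwise $m\le-D_-$, and the inequality $T_+\le(T-m)^2/(4|m|)$ gives $\mathbb ET_+\le4$.

Since $2D_-/\ln S=(1+o(1))b_n(1-x)^2$, we obtain
$$\frac{W(x)}w=\sqrt{\frac{\big(1-(1+o(1))b_n(1-x)^2\big)_+}x}+o(1).\tag{22}$$
For finite $b$, the function $(1-b(1-x)^2)/x$ has its unique maximum $2/(1+x_b)$ at $x_b=\sqrt{1-1/b}$. For $b=\infty$, (22) tends to zero uniformly away from $x=1$, and $W(1)\sim w$. In both cases,
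$$\max_{0.1\le x\le1}W(x)\sim w\sqrt{\frac2{1+x_b}},\tag{23}$$
and the maximizers tend to $x_b$.

*Step 3: small spikes.* Consider a non-white minimizer with $x<0.1$. For large $n$,
$$W(x)\le\rho\le\sqrt2\,(1+\theta_+)^{-1/4}e^{-(1+o(1))(n-1)\theta_-^2/16}\le\sqrt2\,(1+\theta_+)^{-1/4}S^{-b_n/10}.$$
If $b>5$, this is $o(w)$.

Let $b\le5$, so that $n=S^{2+o(1)}$. Theorem 3(a) and (6) give $p\eta=1$. Hence (14) yields
$$(n-1)\theta_-\Big(1-\frac{\theta_-}2\Big)\le\Lambda\le3\theta_+\theta_-+(n+1)\frac{\theta_+\theta_-}{1+\theta_+}.$$
Dividing by $\theta_-$ gives $(n+1)/(1+\theta_+)\le2+\frac72S$. So $\theta_+\ge S^{1-o(1)}$, and $W(x)\le S^{-0.55+o(1)}=o(w)$.

In either case this contradicts $W(x)\ge W(1)\sim w$. For large $n$, every non-white minimizer therefore has $x\ge0.1$. By (23), along any sequence of $n$ for which non-white minimizers exist, (12) holds and $\theta_+/S\to x_b$. By Theorem 3 they exist whenever $\theta\ge\theta_n^c$ and $n\ge3$. This proves part (b).

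*Step 4: the threshold.* Take $\theta=\sqrt{b(\ln n)/n}$ with fixed $b\ge3$. Then $b_n\to b$. By (21), $1-v_n(\theta)=S^{-b/8+o(1)}$, whereas $w=S^{-1/2+o(1)}$.

If $b<4$, (12) would make a non-white minimizer worse than the white allocation. So $\theta\le\theta_n^c$ for large $n$. If $b>4$, the rank-one allocation beats the white one, so $\theta>\theta_n^c$ for large $n$. Hence $\theta_n^c\sim2\sqrt{(\ln n)/n}$.

Finally, apply (12) at $\theta=\theta_n^c$. There $b=4$, $x_b=\sqrt3/2$ and $S\sim2\sqrt{n\ln n}$, which gives the stated asymptotics of $1-\delta_n$. ∎
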